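\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\def\MM{{\cal M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dem}{dem}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Assigning teachers to schools with polylogarithmic resource augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each teacher has two subjects and schools have a capacity for each subject, it is NP-complete to decide whether a stable matching exists. We study this problem under resource augmentation. Capacities may be exceeded, but a school that refuses a teacher must employ, in one of her subjects, at least as many better-ranked teachers as its original capacity. If no capacity is exceeded this is the usual stability condition; in general it is weaker than stability for enlarged capacities. With $k$ subjects, deferred acceptance meets the condition within a factor $k-1$ of the capacities, and we show that no substitutable admission rule guarantees a factor below $(k-1)/4$. Our main result is a deterministic polynomial-time algorithm with factor $O(\log^6 N)$, where $N$ is the size of the instance. It works for any number of subjects, any capacities and any strict preferences, including subject-specific ones. The same bound holds for matching with couples, and the factor is $O(d\log^6N)$ if an appointment draws on up to $d$ capacities. Finally, if teachers with two subjects list at most $L$ schools, we show how to meet the condition in polynomial time with at most $2L(c+8)+8$ teachers in a subject of capacity $c$.
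\end{abstract}

\section{Introduction}

Centralized schemes for school admissions and entry-level labour markets rely on the deferred acceptance algorithm of Gale and Shapley \cite{GS62}. It is fast, and it supplies a reason for every refusal: the places in question went to better-ranked candidates. These properties survive as long as institutions regard applicants as substitutes \cite{RS90}. They are lost when one appointment draws on several capacities at once, as in the case of couples \cite{Ron90}.

Cechl\'arov\'a, Fleiner, Manlove and McBride \cite{CFMM15} identified this difficulty in the market for teachers. In their Teachers Assignment Problem ({\sc tap}), every applicant teaches two subjects and takes up a place in both. A stable matching may fail to exist, and they proved that deciding existence is NP-complete even for three subjects. Master lists make the problem easy. However, they do not help in the variant {\sc tap-ss}, where a school ranks applicants separately in each subject.

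The usual remedy is to adjust the capacities. Using Scarf's lemma, Nguyen and Vohra \cite{NV18} showed that a market with couples has a stable matching after each capacity is changed by at most two. There are similar theorems for multidimensional constraints \cite{NNT21} and for hypergraphs \cite{Csa25}. These do not give efficient algorithms. Indeed, Cs\'aji \cite{Csa26} proved that finding such a near-feasible stable matching with couples is PPAD-hard for every fixed additive allowance. Polynomial algorithms are known for restricted preferences of couples \cite{CMMT24}. Kawase and Iwasaki \cite{KI19} instead keep the capacities and bound the factor by which a blocking institution can raise its utility.

In this paper we ask how many additional places an efficient algorithm needs in order to retain the reason that deferred acceptance gives for a refusal. Whenever a teacher is refused, the school must have filled its advertised capacity in one of her subjects with teachers ranked above her. We call such an assignment \emph{unblocked}. As is usual in resource augmentation \cite{KP00}, the algorithm may use extra capacity but is judged against the original one. Nobody has a claim to the extra places, so the requirement is weaker than near-feasible stability.

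Section \ref{s_def} contains the definitions. In Section \ref{s_da} we show that, with $k$ subjects, the best guarantee available from deferred acceptance with substitutable admission rules is a factor $\Theta(k)$ in the capacities. Section \ref{s_slide} develops tools for ordinary two-sided markets. In Section \ref{s_main} we use them to prove our main result: an unblocked assignment exceeding the capacities by a factor $O(\log^6N)$ can be found in deterministic polynomial time, where $N$ is the size of the instance. This holds for {\sc tap}, {\sc tap-ss} and couples, with arbitrary strict preferences and capacities. We know of no earlier polynomial algorithm with a factor $N^{o(1)}$ in this generality. The bound is asymptotic, and it improves on deferred acceptance only when $k$ is large. In Section \ref{s_short} we obtain a factor independent of both $k$ and $N$ when the applicants' lists have bounded length. Section \ref{s_concl} lists open questions.

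Our main proof borrows two ideas from other areas. We double the amount reserved for an appointment whenever it proves insufficient, as in the congestion balancing of Bernstein, Probst Gutenberg and Saranurak \cite{BGS20} and the reweighting schemes of \cite{Cla95,Ass24}. We also use quotas that become steeper around successive approximate solutions. This is a discrete analogue of Allen-Zhu's recursive regularization \cite{All18}.

\section{Preliminary definitions and observations}\label{s_def}

In {\sc tap-ss}, each applicant has two of the $k$ subjects and strictly ranks her acceptable schools. For each subject $p$, a school $s$ has a capacity $c_p(s)$ and a strict ranking of its applicants who teach $p$. In {\sc tap}, all the rankings of a school come from a single order.

We work in a more general model. An \emph{instance of width $d$} has a set $A$ of applicants, a set $V$ of \emph{departments} and a set $O$ of \emph{options}. Each option $o$ belongs to one applicant and \emph{uses} a nonempty set $V(o)$ of at most $d$ departments. An applicant strictly ranks her options and prefers each of them to being unassigned. A department $v$ has an integer capacity $c_v$ and strictly ranks the set $O_v$ of options that use it. We put $N=|A|+|V|+|O|$. Thus {\sc tap-ss} has width 2: the departments are the pairs $(s,p)$, and the options are the acceptable applicant--school pairs.

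An \emph{assignment} $\MM$ is a set of options containing at most one option of each applicant. We write $\MM_v=\MM\cap O_v$.

\begin{df}\label{d_block}
An option $o$ \emph{blocks} $\MM$ if its applicant prefers $o$ to her outcome in $\MM$ and, for every $v\in V(o)$, fewer than $c_v$ members of $\MM_v$ are ranked above $o$ by $v$. The assignment is \emph{unblocked} if no option blocks it. It is \emph{$\alpha$-feasible} if $|\MM_v|\le\alpha c_v$ for all $v$.
\end{df}

Suppose that $\MM$ is 1-feasible. The condition at $v$ then says that $v$ is undersubscribed or ranks $o$ above a member of $\MM_v$. Cases $(i)$--$(iv)$ of Definitions 1 and 2 in \cite{CFMM15} list the ways in which this can happen in both subjects. Hence the stable matchings of \cite{CFMM15} are exactly the 1-feasible unblocked assignments.

An option using a department of capacity 0 never blocks and can be removed. Lowering a capacity that exceeds $N$ to $N$ does not affect blocking. We therefore assume that $1\le c_v\le N$.

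A matching that is stable for capacities $c'\ge c$ is unblocked for $c$. Regarding a teacher as a couple and applying \cite{NV18} to the capacities $c_v+2$, we see that every instance of {\sc tap-ss} has an unblocked assignment with $|\MM_v|\le c_v+4$. Our question is thus purely computational. Unblocked assignments need not arise in this way, however.

\medskip\noindent{\bf Example 1.}
A single school has capacity 1 in each of the subjects $F,I,M$. It ranks four applicants in the order $a_1,a_2,a_3,a_4$, and their subjects are $FM,FM,FI,IM$. Employing $a_1,a_3,a_4$ is 2-feasible. It is also unblocked, because the advertised place in $F$ went to $a_1$, who is ranked above $a_2$. It is not stable for any capacities, since $a_2$ could displace $a_3$ and $a_4$.
\medskip

In {\sc tap}, a further factor of two ensures that no school can recruit a better team within its original capacities.

\begin{prop}
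In an instance of {\sc tap}, let $\MM$ be unblocked for the doubled capacities. Let $B$ be a set of applicants that respects the original capacities of a school $s$, and whose members are assigned to $s$ or prefer $s$ to their outcomes. Then, for every $r$, the school receives in $\MM$ at least as many of its $r$ best applicants as $B$ contains.
\end{prop}
\begin{proof}
Consider only the $r$ best applicants. Let $P'$ be the set of subjects $p$ taught by at least $2c_p(s)$ of those assigned to $s$. A member of $B$ with no subject in $P'$ is assigned to $s$, since otherwise she would block. At most $\sum_{p\in P'}c_p(s)$ members of $B$ have a subject in $P'$. At least this many applicants assigned to $s$ have one, because each teaches only two subjects.
\end{proof}

Both of our algorithms end with the following variant of the rounding argument of Beck and Fiala \cite{BF81}.

\begin{lema}\label{l_round}
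Suppose that each applicant has her own finite set of items, with nonnegative rational weights $x$ summing to 1. Let a family of sets $S$ of items be given, with tolerances $\tau_S>0$ such that $\sum_{S\ni i}1/\tau_S\le 1/2$ for every item $i$. In polynomial time we can choose one item of positive weight for each applicant so that, for each $S$, the number of chosen items in $S$ differs from $x(S)$ by at most $\tau_S$.
\end{lema}
\begin{proof}
Suppose that $f>0$ items have fractional weights, $f_S$ of them in $S$. At most $f/2$ applicants have such an item. As $\sum_S f_S/\tau_S\le f/2$, fewer than $f/2$ sets satisfy $f_S>\tau_S$. So there is a nonzero change of the fractional weights that preserves the totals of all applicants and of these sets. Follow it until another weight reaches 0 or 1, and repeat. The total of $S$ changes only after $f_S\le\tau_S$, and hence by at most $\tau_S$.
\end{proof}

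\section{The limits of deferred acceptance}\label{s_da}

An \emph{admission rule} of a school selects a subset $C(X)$ from each set $X$ of applicants and rejects the rest. It is \emph{substitutable} if an applicant rejected from $X$ is also rejected from every superset of $X$.

\begin{thm}\label{t_da}
Let there be $k\ge2$ subjects.
\begin{itemize}\itemsep0pt
\item[$(i)$] In {\sc tap-ss}, a $(k-1)$-feasible unblocked assignment can be found by deferred acceptance.
\item[$(ii)$] Consider a school with all capacities 1, and one potential applicant for each pair of subjects. Let $C$ be a substitutable rule such that $C(X)$ is $\alpha$-feasible and unblocked whenever the members of $X$ apply to this school alone. Then $\alpha\ge(k-1)/4$.
\end{itemize}
\end{thm}
\begin{proof}
$(i)$ Split each school $s$ into one school for each pair $\{p,p'\}$ of subjects. If $c_p(s)\le c_{p'}(s)$, give it capacity $c_p(s)$ and the ranking of subject $p$. A stable matching of this Hospitals/Residents instance is unblocked, and each subject lies in $k-1$ pairs.

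$(ii)$ Write $uv$ for the applicant with subjects $u$ and $v$. Divide the subjects into a set $Y$ of size $y=\lfloor k/2\rfloor$ and its complement $Z$. For $u\in Z$, the rule accepts at most $\alpha$ members of $X_u=\{uv:v\in Y\}$. Hence for some $v\in Y$ the set
$$Z_v=\{u\in Z: uv\notin C(X_u)\}$$
has at least $(k-y)(y-\alpha)/y$ elements.

Suppose that $|Z_v|>\alpha$. Then some applicant $wv$ is rejected from $\{uv:u\in Z_v\}$. Let $X$ consist of $wv$ and all the sets $X_u$ with $u\in Z_v\setminus\{w\}$. By substitutability, every member of $X$ who teaches $v$ is rejected from $X$. As nobody else in $X$ teaches $w$, the applicant $wv$ blocks, a contradiction. Therefore $(k-y)(y-\alpha)\le\alpha y$, which gives $\alpha\ge y(k-y)/k\ge(k-1)/4$.
\end{proof}

\section{Markets with sliding quotas}\label{s_slide}

This section concerns a two-sided market without complementarities. It is a bipartite multigraph between applicants and \emph{recruiters}, in which everyone strictly ranks the incident edges. Each applicant may hold up to $Q$ edges. The edges of recruiter $w$ occupy positions $1,\dots,m_w$ in its list, best first. All norms below are $\ell_1$-norms.

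A vector $t$ of integer \emph{cutoffs}, $0\le t_w\le m_w$, \emph{admits} the first $t_w$ edges of each $w$. A \emph{state} is a pair $(M,t)$, where $M$ is a set of admitted edges with at most $Q$ edges at each applicant. Its \emph{load} $\ell_w$ is the number of edges of $M$ at $w$. An edge $e\notin M$ \emph{violates} the state if it is admitted, and its applicant either has fewer than $Q$ edges in $M$ or prefers $e$ to one of them.

For a set $G$ of edges, $\dem(G,t)$ consists of the $Q$ best admitted edges in $G$ of each applicant, or all of them if she has fewer. No edge of $G$ violates $(\dem(G,t),t)$. Changing one cutoff by one adds at most one edge to $\dem(G,t)$ and removes at most one.

A \emph{sliding quota} $q$ gives each recruiter a nonincreasing function $q_w:\{1,\dots,m_w\}\to\mathbb Z$. We set $q_w(0)=+\infty$ and $q_w(m_w+1)=-\infty$. The \emph{gap} of a state at $w$ is
$$\dist\bigl(\ell_w,\ [\,q_w(t_w+1),\,q_w(t_w)\,]\bigr),$$
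and its \emph{total gap} is the sum over all $w$. An \emph{equilibrium} of $(G,q)$ is a state $(\dem(G,t),t)$ of total gap 0.

\begin{lema}\label{l_exist}
Every pair $(G,q)$ has an equilibrium, and one can be found in polynomial time.
\end{lema}
\begin{proof}
Start with $t=0$. While some $w$ has $\ell_w<q_w(t_w+1)$, increase $t_w$ by one. This raises $\ell_w$ by at most one and raises no other load, so all the inequalities $\ell_w\le q_w(t_w)$ are preserved. There is at most one step per edge.
\end{proof}

The next lemma is a quantitative form of the Rural Hospitals Theorem (see \cite{RS90}).

\begin{lema}\label{l_compare}
Let $(M,t)$ and $(M',t')$ be states with loads $\ell,\ell'$ and total gaps $\gamma,\gamma'$ for the same sliding quota. Let $b$ be the number of edges of $M$ that violate $(M',t')$ plus the number of edges of $M'$ that violate $(M,t)$. Then
$$\|\ell-\ell'\|\le 2(b+\gamma+\gamma').$$
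\end{lema}
\begin{proof}
Let $X$ be the set of recruiters $w$ with $t_w<t'_w$, or with $t_w=t'_w$ and $\ell_w>\ell'_w$. Fix an applicant, and let $\delta$ be her number of edges to $X$ in $M$ minus that number in $M'$. Let $P$ be the set of her edges in $M\setminus M'$ that end in $X$, and let $P'$ be the set of her edges in $M'\setminus M$ that end outside $X$. Both $t$ and $t'$ admit all of $P\cup P'$.

Clearly $\delta\le|P|$. Suppose that some $e\in P$ does not violate $(M',t')$. Then she has $Q$ edges in $M'$, all better than $e$. In this case every edge of $P'$ violates $(M,t)$, and $\delta\le|P'|$ because she has at most $Q$ edges in $M$. In either case $\delta$ is at most her contribution to $b$. Hence
$$\sum_{w\in X}(\ell_w-\ell'_w)\le b.$$

Let $\gamma_w,\gamma'_w$ be the gaps at $w$. If $t_w<t'_w$, then
$$\ell_w+\gamma_w\ge q_w(t_w+1)\ge q_w(t'_w)\ge\ell'_w-\gamma'_w.$$
Thus $\ell'_w-\ell_w\le\gamma_w+\gamma'_w$ for all $w\in X$, and so
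$$\sum_{w\in X}|\ell_w-\ell'_w|\le b+2\sum_{w\in X}(\gamma_w+\gamma'_w).$$
The same argument with the two states exchanged gives this bound for the complement of $X$. Adding the two bounds proves the lemma.
\end{proof}

The steeper the quota, the more precisely the loads determine the cutoffs. We say that $q$ has \emph{mesh} $h$ if $q_w(r)<q_w(r-1)$ whenever $2\le r\le m_w$ and $h$ divides $r$. Suppose that $q$ has mesh $2h$, and let $\nu(r)$ be the number of odd multiples of $h$ in $[1,r]$. The \emph{refinement of $q$ around} a cutoff vector $\hat t$ is
$$q'_w(r)=q_w(r)-\nu(r)+\nu(\hat t_w).$$
It is a sliding quota of mesh $h$, and
\begin{equation}\label{e_tilt}
q'_w(r)\ge q_w(r)\ \text{ for } r\le\hat t_w,\qquad q'_w(r)\le q_w(r)\ \text{ for } r>\hat t_w.
\end{equation}

\begin{lema}\label{l_refine}
Let $q$ have mesh $2h$, and let $(M,t)$ and $(\hat M,\hat t)$ be states with loads $\ell,\hat\ell$ and total gap 0 for $q$. For the refinement of $q$ around $\hat t$, the total gap of $(M,t)$ is at most
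$$\|\ell-\hat\ell\|+|\{w:t_w\ne\hat t_w\}|.$$
\end{lema}
\begin{proof}
If $t_w=\hat t_w$, the gap at $w$ remains 0 by (\ref{e_tilt}).

If $t_w>\hat t_w$, only the upper bound on $\ell_w$ can fail, and it fails by at most $z=\nu(t_w)-\nu(\hat t_w)$. Between any two of the $z$ odd multiples of $h$ in $[\hat t_w+1,t_w]$ there is a multiple of $2h$. Hence
$$\hat\ell_w-\ell_w\ge q_w(\hat t_w+1)-q_w(t_w)\ge z-1.$$

If $t_w<\hat t_w$, only the lower bound can fail, and it fails by at most $z=\nu(\hat t_w)-\nu(t_w+1)$. In the same way, $\ell_w-\hat\ell_w\ge q_w(t_w+1)-q_w(\hat t_w)\ge z-1$.
\end{proof}

\section{Polylogarithmic augmentation}\label{s_main}

\begin{thm}\label{t_main}
Given an instance of width $d$, an $O(d\log^6N)$-feasible unblocked assignment can be found deterministically in time polynomial in $N$.
\end{thm}

The idea is to let each department recruit by itself, ignoring the other departments that its appointments use. This gives a market of the kind studied in Section \ref{s_slide}. To control the burden on the other departments, we require that an edge be reserved before it is used. When a department bears too many reservations, we delete the unreserved edges that use it and give it new recruiters, who take over the task of justifying the refusals. The main work is to show that the existing recruiters can be almost satisfied with so few reservations that few new ones are needed.

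\paragraph{The market.}
Let $\lambda$ be the least positive integer such that
$$J=256\lambda(N+4)^3\qquad\text{and}\qquad Q=\lambda J$$
satisfy $JQ<2^\lambda$. Then $\lambda=O(\log N)$. Put
$$T=7680\lambda^3,\qquad U=720\,d\lambda^2T,\qquad n_v=c_v+4.$$

A \emph{panel} of a department $v$ is a set of $n_v$ recruiters. For every $o\in O_v$, each of them is joined to the applicant of $o$ by a \emph{group} of $Q$ parallel edges. These edges are \emph{copies} of $o$, and they \emph{use} all the departments in $V(o)$. A recruiter lists its groups in the order given by the ranking of $v$. At the end of its list it has two further groups of $Q$ edges, leading to two dummy applicants who have no other edges. Dummy edges use no department.

An applicant lists her groups according to her ranking of options, with ties broken arbitrarily. The edges of a group are consecutive, and in the same order, in the lists of both endpoints.

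Initially each department has one panel and all cutoffs are 0. There will be at most $\lambda$ phases, each adding at most one panel per department. So there are never more than $(\lambda+1)(N+4)^3\le J$ groups, and there are fewer than $2^\lambda$ edges.

Edges may be permanently \emph{deleted}. At the start of phase $i=0,1,\dots$, let $\bar G$ be the set of undeleted edges and let $\bar t$ be the current cutoffs. Let $\bar\ell$ be the load of $\bar M=\dem(\bar G,\bar t)$. Define
$$I_i=[\,2Q-iJ,\ 2Q+iJ\,],\qquad \Delta_i=\sum_w\dist(\bar\ell_w,I_i).$$
Note that $I_i\subseteq[Q,3Q]$ for $i\le\lambda$. If $\Delta_i=0$, we stop. Otherwise we carry out phase $i$ as follows.

\paragraph{Reservations.}
During a phase, every undeleted edge is either \emph{reserved} or \emph{free}, and $H$ denotes the current set of reserved edges. At the start, $H$ consists of $\bar M$ and all dummy edges. We then reserve the first free edge of every group that has one. These edges are the \emph{seeds}.

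All later reservations are made one edge at a time and are \emph{counted}. As soon as $UQn_v$ counted reservations of the phase use a department $v$, we \emph{close} $v$, that is, we delete all free edges that use $v$. We shall only ever reserve the first free edge of a group. Consequently each group always consists of its reserved, free and deleted edges, in this order.

\paragraph{The steps of phase $i$.}
Let
$$q^0_w(r)=\begin{cases}2Q+(i+1)J&\text{if } r\le\bar t_w,\\ 2Q-(i+1)J&\text{if } r>\bar t_w.\end{cases}$$
This quota has mesh $2^\lambda$, because all lists are shorter than $2^\lambda$.

\begin{enumerate}
\item For each \emph{level} $j=0,1,\dots,\lambda$, do the following.
\begin{enumerate}
\item Perform $T$ \emph{rounds}. In a round, compute an equilibrium of $(H,q^j)$ and find all groups in which a free edge violates it. If $z$ edges of such a group have been reserved in this phase, including the seed, then reserve $z$ more, stopping early if no free edge remains in it.
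\item Compute an equilibrium $(M^j,t^j)$ of $(H,q^j)$, with load $\ell^j$. If $j<\lambda$, let $q^{j+1}$ be the refinement of $q^j$ around $t^j$, which has mesh $2^{\lambda-j-1}$.
\end{enumerate}
\item Make $t^\lambda$ the current cutoffs. Each applicant in turn goes down her list and takes undeleted admitted edges, reserving those that are free, until she has $Q$ edges or reaches the end.
\item Give each department closed in this phase a new panel, with cutoffs 0 and no deleted edges.
\end{enumerate}

To analyse a phase $i<\lambda$, write
$$\Delta=\Delta_i,\qquad \eps=\frac{\Delta}{64\lambda},\qquad D=30\lambda\Delta.$$
The parameters have been chosen so that
\begin{equation}\label{e_par}
\frac{4\Delta}{J}\le\eps,\qquad \frac{4\lambda D}{T}=\eps,\qquad 7(\lambda+1)\eps\le\frac\Delta4.
\end{equation}
At any moment in Steps 1 and 2, call a set of edges \emph{possible} if it contains all reserved edges and no deleted edge. A possible set was also possible at all earlier moments of the phase. Part $(c)$ of the next lemma says that, by the end of a level, future deletions can hardly affect the equilibrium loads.

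\begin{lema}\label{l_level}
Let $G$ be possible at the start of level $j$, and let $(M,t)$ be an equilibrium of $(G,q^j)$ with load $\ell$.
\begin{itemize}\itemsep0pt
\item[$(a)$] If $j=0$ then $\|\ell-\bar\ell\|\le2\Delta$. If $j\ge1$ then $\|\ell-\ell^{j-1}\|\le7\eps$.
\item[$(b)$] The vectors $t$ and $\bar t$ differ in at most $\eps$ coordinates, and $|M\setminus\bar M|\le D$.
\item[$(c)$] If $G$ is still possible at the end of level $j$, then $\|\ell-\ell^j\|\le\eps$.
\end{itemize}
\end{lema}
\begin{proof}
We use induction on $j$. The statement for a level $h$ applies in particular to $(M^h,t^h)$.

$(a)$ Let $j=0$. Since $\bar M\subseteq G\subseteq\bar G$, no edge of $\bar M$ violates $(M,t)$ and no edge of $M$ violates $(\bar M,\bar t)$. The total gap of $(\bar M,\bar t)$ for $q^0$ is at most $\Delta$, so Lemma \ref{l_compare} gives the claim.

For $j\ge1$, take an equilibrium $(M',t')$ of $(G,q^{j-1})$, with load $\ell'$. By induction, $\|\ell'-\ell^{j-1}\|\le\eps$, and $t'$ differs from $t^{j-1}$ in at most $2\eps$ coordinates. By Lemma \ref{l_refine}, the total gap of $(M',t')$ for $q^j$ is at most $3\eps$. No edge of $G$ violates $(M,t)$ or $(M',t')$. Hence Lemma \ref{l_compare} gives $\|\ell-\ell'\|\le6\eps$, and $(a)$ follows.

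$(b)$ By $(a)$ and (\ref{e_par}), the distances between consecutive terms of
$$\bar\ell,\ \ell^0,\ \dots,\ \ell^{j-1},\ \ell$$
sum to at most $3\Delta$. Let $X=\{w:t_w\ne\bar t_w\}$. For $w\in X$, consider the first of the vectors $t^0,\dots,t^{j-1},t$ that differs from $\bar t$ at $w$, and let $h$ be its level. At $w$, all earlier refinements were made around $\bar t_w$. So (\ref{e_tilt}) gives $q^h_w(r)\ge q^0_w(r)$ for $r\le\bar t_w$, and $q^h_w(r)\le q^0_w(r)$ for $r>\bar t_w$.

It follows that the load of $w$ in that equilibrium is at least $2Q+(i+1)J$ if its cutoff is below $\bar t_w$, and at most $2Q-(i+1)J$ if its cutoff is above $\bar t_w$. In both cases the load is at distance at least $J$ from $I_i$. Thus $J$ is at most $\dist(\bar\ell_w,I_i)$ plus the total movement of coordinate $w$ along the above sequence. Summing over $X$ gives $J|X|\le4\Delta$, and so $|X|\le\eps$.

Now fix an applicant. If none of her edges in $M\setminus\bar M$ is admitted by $\bar t$, then they all end in $X$. Otherwise let $e$ be one that is admitted by $\bar t$. She then has $Q$ edges in $\bar M$, all better than $e$ and all in $G$, and those admitted by $t$ belong to $M$. So her edges in $\bar M\setminus M$ all end in $X$, and they are at least as many as her edges in $M\setminus\bar M$. Summing over the applicants, we get
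$$|M\setminus\bar M|\le\sum_{w\in X}(\ell_w+\bar\ell_w)\le2\bigl(3Q|X|+\Delta\bigr)+3\Delta\le24\lambda\Delta+5\Delta\le D.$$

$(c)$ Let $\ell_{(1)},\dots,\ell_{(T)}$ be the loads of the equilibria computed in the rounds of level $j$. The edges of these equilibria are reserved. They therefore lie in $G$ and do not violate $(M,t)$.

Conversely, an edge $e\in M$ has not been deleted by the end of the level, so it can violate the equilibrium of a round only while it is free. In particular, such an edge is not in $\bar M$. Each time this happens, either $e$ becomes reserved or the number $z$ of its group doubles. As $1\le z\le Q<2^\lambda$, it happens at most $\lambda$ times. By $(b)$ and Lemma \ref{l_compare},
$$\sum_{r=1}^T\|\ell-\ell_{(r)}\|\le2\lambda D.$$
The same bound holds with $\ell^j$ in place of $\ell$, since $H$ is possible at the end of the level. The triangle inequality now gives $\|\ell-\ell^j\|\le4\lambda D/T=\eps$.
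\end{proof}

\begin{lema}\label{l_phase}
For each phase $i<\lambda$ we have $\Delta_{i+1}\le\Delta_i/2$.
\end{lema}
\begin{proof}
Let $G^+$ be the set of undeleted edges after Step 2. Reserved edges are not deleted during the phase, so the edges taken in Step 2 form the set $M^+=\dem(G^+,t^\lambda)$. Let $\ell^+$ be its load.

Take an equilibrium $(M,t)$ of $(G^+,q^\lambda)$, with load $\ell$. By Lemma \ref{l_level}, $\|\ell-\ell^\lambda\|\le\eps$, and $t$ differs from $t^\lambda$ in at most $2\eps$ coordinates. Since $q^\lambda$ has mesh 1, we have $|t_w-t^\lambda_w|\le|\ell_w-\ell^\lambda_w|+1$ for every $w$. Hence $\|t-t^\lambda\|\le3\eps$. Moving from $t$ to $t^\lambda$ in unit steps, we obtain
\begin{equation}\label{e_last}
\|\ell^+-\ell^\lambda\|\le7\eps,\qquad |M^+\setminus\bar M|\le D+3\eps\le2D.
\end{equation}

Every coordinate of $\ell^0$ lies in $I_{i+1}$. Indeed, the upper bound follows from the definition of $q^0$, and is trivial if $t^0_w=0$. The lower bound follows from that definition if $t^0_w<m_w$, and from the $2Q$ dummy edges if $t^0_w=m_w$. By Lemma \ref{l_level}$(a)$, (\ref{e_last}) and (\ref{e_par}),
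$$\|\ell^+-\ell^0\|\le7(\lambda+1)\eps\le\Delta/4.$$
Step 3 does not change the demand. So the old recruiters contribute at most $\Delta/4$ to $\Delta_{i+1}$.

We next count the reservations. Suppose that a free edge violates the equilibrium of a round. The reserved edges of its group precede it in both lists, and they do not violate the equilibrium, so they all belong to it. Moreover, the $z$ edges of the group reserved in this phase are not in $\bar M$. By Lemma \ref{l_level}$(b)$, the numbers $z$ of the groups treated in one round therefore sum to at most $D$. Together with (\ref{e_last}), this bounds the number of counted reservations by
$$(\lambda+1)TD+2D\le3\lambda TD=90\lambda^2T\Delta.$$
Each of them uses at most $d$ departments, and a closed department $v$ is used by $UQn_v$ of them. Thus the number of new recruiters is
$$\sum_{v\text{ closed}}n_v\le\frac{90\,d\lambda^2T\Delta}{UQ}=\frac{\Delta}{8Q}.$$
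Each has load 0 and contributes at most $2Q$ to $\Delta_{i+1}$, which makes at most $\Delta/4$ in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_main}]
The number $\Delta_0$ equals the initial number of dummy edges, so $\Delta_0<2^\lambda$. Each $\Delta_i$ is an integer, and so by Lemma \ref{l_phase} we stop after at most $\lambda$ phases. The market has polynomial size and the number of rounds is polylogarithmic. By Lemma \ref{l_exist}, the running time is polynomial.

Let $(\bar M,\bar t)$ be the final state. It has three properties.
\begin{itemize}\itemsep0pt
\item[(P1)] Every recruiter has load at least $Q$, since $I_i\subseteq[Q,3Q]$.
\item[(P2)] At most $\lambda(UQn_v+J)$ edges of $\bar M$ use $v$. This is because the demand is initially empty, and every non-dummy edge that it gains in a phase is a seed or a counted reservation.
\item[(P3)] For each option $o$, some department in $V(o)$ has a panel in which no copy of $o$ is deleted. This is true initially. If a copy of $o$ is deleted in a phase, then a department in $V(o)$ was closed, and it receives a new panel in Step 3.
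\end{itemize}

We apply Lemma \ref{l_round} to the real applicants. The items of an applicant are her groups $g$, with weights $|g\cap\bar M|/Q$, and an item ``unassigned'' with the remaining weight. The non-dummy groups of each panel form a set of tolerance 4. The groups that use a department form a set of tolerance $4d$. A group lies in one set of the first kind and at most $d$ of the second, so the lemma applies. Let $\MM$ consist of the options of the chosen groups. By (P2),
$$|\MM_v|\le\lambda(Un_v+1)+4d=O(d\lambda^6)\,c_v.$$

It remains to show that $\MM$ is unblocked. Suppose that an applicant prefers an option $o$ to her outcome. Take the department $v\in V(o)$ and the panel given by (P3). No recruiter of this panel admits all of its $Q$ copies of $o$. Otherwise she would hold $Q$ edges in $\bar M$, all of them copies of $o$ or of options she prefers to $o$, and her outcome would be at least as good as $o$.

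Hence every admitted edge of the panel is a copy of $o$ or of an option that $v$ ranks above $o$. By (P1), the non-dummy groups of the panel have total weight at least $n_v=c_v+4$, so at least $c_v$ of them are chosen. These have positive weight, belong to different applicants, and do not consist of copies of $o$, since $o\notin\MM$. They give $c_v$ members of $\MM_v$ ranked above $o$. Thus $o$ does not block.
\end{proof}

\begin{cor}
For {\sc tap} and {\sc tap-ss} with $k$ subjects, an unblocked assignment that is $\min\{k-1,\,O(\log^6N)\}$-feasible can be found in polynomial time.
\end{cor}
\begin{proof}
Combine Theorems \ref{t_da}$(i)$ and \ref{t_main}.
\end{proof}

\begin{cor}
Consider a Hospitals/Residents instance of size $N$ with couples, strict preferences and capacities $c_h\ge1$. In polynomial time we can find an assignment that gives each hospital $h$ at most $O(\log^6N)\,c_h$ residents and has the following property. If a single resident or a couple prefers another acceptable placement, then this placement sends a resident to some hospital $h$ that has at least $c_h$ better-ranked assignees, not counting her partner.
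\end{cor}
\begin{proof}
Take the singles and couples as applicants, their acceptable placements as options, and the hospitals as departments with capacities $c_h+1$. A hospital ranks an option by the worst resident whom it sends there, with ties broken arbitrarily. Apply Theorem \ref{t_main} with $d=2$. Of any $c_h+1$ chosen options ranked above a given one, at least $c_h$ belong to other applicants, and these bring strictly better residents. Each option brings at most two residents.
\end{proof}

\section{Short preference lists}\label{s_short}

The NP-completeness of {\sc tap} holds even for lists of length three \cite{CFMM15}. For short lists a constant factor can be obtained by convex programming. The proof rests on a quadratic identity of the kind used for the stable marriage polytope by Roth, Rothblum and Vande Vate \cite{RRV93}.

We need the following fact. Let $K$ be a rational matrix with $z^\top Kz\ge0$ for all $z$, and let $f$ be a rational vector. If the system $z\ge0$, $Kz+f\ge0$ is feasible, then it has a solution with $z^\top(Kz+f)=0$ \cite[Section 3.1]{CPS92}. Such a solution minimizes a convex quadratic function over a polyhedron, so one can be found in polynomial time \cite{KTK80}.

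\begin{thm}\label{t_short}
Given an instance of width $d$ in which each applicant has at most $L$ options, an unblocked assignment with $|\MM_v|\le dL(c_v+4d)+4d$ for all $v$ can be found in polynomial time.
\end{thm}
\begin{proof}
Put $C_v=d(c_v+4d)$, and let $u_o=L+1-r$ if $o$ is the $r$th choice of its applicant. For $x\in\mathbb R^O$, let $x_v(o)$ be the total weight of the options that $v$ ranks above $o$, and let $x(a)$ be the total weight of the options of applicant $a$. Define
$$g_o(x)=\sum_{v\in V(o)}\frac{x_v(o)+x_o/2}{C_v}.$$
We seek $x\ge0$ and $y\in\mathbb R^A_{\ge0}$ such that, for each applicant $a$ and each of her options $o$,
\begin{align*}
g_o(x)+y_a-u_o&\ge0,\quad\text{with equality if } x_o>0,\\
1-x(a)&\ge0,\quad\text{with equality if } y_a>0.
\end{align*}
The inequalities hold when $x=0$ and all $y_a=L$. In the associated quadratic form the terms containing $y$ cancel, leaving
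$$\sum_o x_o\,g_o(x)=\sum_v\frac{x(O_v)^2}{2C_v}\ge0.$$
So we can find $x$ and $y$ in polynomial time.

If $x_o>0$ then $g_o(x)\le L$. Applying this to the worst option of positive weight at $v$ gives $x(O_v)\le LC_v+1/2$. Let $P_v$ be the shortest initial segment of the ranking of $v$ with weight at least $c_v+4d-1/2$, if there is one. Give each applicant $a$ an item ``unassigned'' of weight $1-x(a)$, and apply Lemma \ref{l_round} to the sets $O_v$ and $P_v$, all with tolerance $4d$. By integrality, the resulting assignment satisfies $|\MM_v|\le LC_v+4d$ and $|\MM\cap P_v|\ge c_v$.

Suppose that $a$ prefers $o$ to her outcome. If she receives $o'$, then $x_{o'}>0$ and so $y_a\le u_{o'}\le u_o-1$. If she is unassigned, then $x(a)<1$ and so $y_a=0\le u_o-1$. In both cases $g_o(x)\ge1$. Hence some $v\in V(o)$ has $x_v(o)\ge C_v/d-1/2$. Then $P_v$ exists and lies entirely above $o$, so $o$ does not block.
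\end{proof}

\section{Conclusion}\label{s_concl}

We have shown that every refusal in the Teachers Assignment Problem can be justified against the advertised capacities, in polynomial time, if these capacities may be exceeded by a polylogarithmic factor. No master list is needed, and the number of subjects is unrestricted. Substitutable admission rules need a factor linear in the number of subjects, while for lists of bounded length a constant factor can be achieved.

The constants in Theorem \ref{t_main} are far too large for practical use, and we have no matching lower bound. The main open question is whether a constant factor is achievable in polynomial time for width 2 and unrestricted lists. We also do not know whether a polylogarithmic factor suffices if the assignment must be stable for the enlarged capacities, or if the mechanism must be strategy-proof for the teachers.

\begin{thebibliography}{99}\itemsep0pt

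\bibitem{All18} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{Ass24} S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. \emph{SOSA}, 2024. arXiv:2307.02968.

\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3:1--8, 1981.

\bibitem{BGS20} A. Bernstein, M. Probst Gutenberg and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. \emph{FOCS}, 2020.

\bibitem{CFMM15} K. Cechl\'arov\'a, T. Fleiner, D.F. Manlove and I. McBride. Stable matchings of teachers to schools. arXiv:1501.05547, 2015.

\bibitem{Cla95} K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42:488--499, 1995.

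\bibitem{CPS92} R.W. Cottle, J.-S. Pang and R.E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{Csa25} G. Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

\bibitem{Csa26} G. Cs\'aji. Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976, 2026.

\bibitem{CMMT24} G. Cs\'aji, D. Manlove, I. McBride and J. Trimble. Couples can be tractable: new algorithms and hardness results for the Hospitals/Residents problem with Couples. \emph{IJCAI}, 2024.

\bibitem{GS62} D. Gale and L.S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69:9--15, 1962.

\bibitem{KP00} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM} 47:617--643, 2000.

\bibitem{KI19} Y. Kawase and A. Iwasaki. Approximately stable matchings with general constraints. arXiv:1907.04163, 2019.

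\bibitem{KTK80} M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20(5):223--228, 1980.

\bibitem{NNT21} H. Nguyen, T. Nguyen and A. Teytelboym. Stability in matching markets with complex constraints. \emph{Management Science} 67, 2021.

\bibitem{NV18} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review} 108:3154--3169, 2018.

\bibitem{Ron90} E. Ronn. NP-complete stable matching problems. \emph{Journal of Algorithms} 11:285--304, 1990.

\bibitem{RRV93} A.E. Roth, U.G. Rothblum and J.H. Vande Vate. Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research} 18:803--828, 1993.

\bibitem{RS90} A.E. Roth and M.A.O. Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.

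\end{thebibliography}
\end{document}
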